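# Lossless Publishing of Naive Bayesian Classifiers: A Privacy Threshold for Smooth Two-Class Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when a Naive Bayesian Classifier (NBC) can be published privately without changing any prediction. We consider two-class tables with $N$ records and $n\le N$ attributes whose counts are *smooth*: each count is at least a constant fraction of $N$, and the counts are random and not concentrated on particular values. Our results hold with probability $1-O(1/n)$.

Let $B$ be the number of inputs on which the NBC gives its less frequent answer. Up to factors polynomial in $n$, the threshold is $B=N$. Below it, the Laplace mechanism is differentially private and changes no prediction. Above it, every publication that preserves the predictions, even a black box, lets an attacker who knows all records but one recover the remaining record exactly. He needs only $\mathrm{poly}(n)$ predicted labels. More generally, privacy costs $B/N$ changed predictions, again up to polynomial factors in $n$. The proofs rest on a rigidity theorem: above the threshold, the predictions fix the weights of the NBC, up to scale, more finely than the influence of one individual.

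## 1. INTRODUCTION

The users of a classifier need its decisions, and often nothing else. Since many different statistics yield the same decisions, a publisher may hope to replace the true statistics by harmless ones at no cost. Mozafari and Zaniolo [16] pursued this idea for NBCs. They transform the counts so that all predictions are kept, while an attacker who averages over the tables consistent with the published counts learns little. They also ask whether an NBC can be as safe to publish as a black-box predictor. In this paper we study what any method of this kind can achieve.

**A breach that survives sanitization.** Bob knows the records of 1000 ill and 1000 healthy patients. Of the ill, 600 smoke and 400 are young. Of the healthy, 400 smoke and 600 are young. On the input "young smoker", both classes score $600\cdot400/1000=240$. Now Alice, a young smoker, joins the table. The score of her class rises to $601\cdot401/1001>240$. Hence every classifier equivalent to the new NBC tells Bob whether she is ill.

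This tie was arranged by hand, and it reveals one bit. We show that in a typical table with enough attributes, near-ties arise by themselves. They are varied enough to reveal every field of every record.

**Problem statement.** A trusted party holds a table whose NBC is $f$. It publishes a classifier $g$ in any form, such as counts, synthetic data, a program or a query interface. The publication is *lossless* if $g=f$ on all inputs. We ask when a lossless publication can be private, and otherwise how far $g$ must be from $f$.

**Attack model.** Our positive results provide differential privacy. In our main negative results, Bob is the attacker that differential privacy is designed to resist: he knows every record except Alice's. He sees only predicted labels, and knows nothing about the sanitizer. We also consider two attackers who know none of the other records.

**Contributions.** All results concern smooth two-class data (Definition 1), and hold with high probability.

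1. We locate the threshold for lossless privacy at $B=N$, and show that privacy costs $B/N$ changed predictions. Both statements are tight up to $\mathrm{poly}(n)$ factors, which are polylogarithmic in $B$ (Theorem 1).
2. Once $n$ exceeds a constant multiple of $\log N$, privacy costs a relative increase of $1/N^2$ in the error rate under the fitted model, up to $\mathrm{poly}(n)$ factors (Theorem 2).
3. Above the threshold, every linear classifier that nearly agrees with the NBC has nearly the same weights, up to scale (Theorem 6).
4. Consequently, above the threshold, a losslessly sanitized NBC can be inverted from the attribute histograms and one nondegenerate view. Two consecutive lossless releases disclose a newcomer's label from two of her attributes that favor opposite classes (Section 9).

**Overview of the paper.** Section 2 reviews related work and Section 3 fixes notation. Section 4 states the main theorems. Section 5 studies the scores of a smooth NBC, and Section 6 proves rigidity. Section 7 presents the attack, and Section 8 completes the proofs of the main theorems. Section 9 treats weaker attackers, and Section 10 concludes.

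## 2. RELATED WORK

**Publishing classifiers.** Kantarcioglu et al. [11] asked when a black-box classifier violates privacy. The guarantees of [16] concern an attacker who takes the published counts at face value, so our results do not contradict them. Kifer [14] showed that such random-worlds reasoning can understate disclosure.

**Differential privacy.** The Laplace mechanism is due to Dwork et al. [9], and was applied to NBCs by Vaidya et al. [21]. We use this standard mechanism. What we add is a count of the predictions it changes, and a lower bound for all other mechanisms.

**Reconstruction.** Dinur and Nissim [8] reconstruct data from accurate statistics, and Kasiviswanathan et al. [13] do so from accurate parameters of fitted models. Closest to our attack is the work of Balle et al. [1]. Their attacker knows all records but one, and recovers it from the exact parameters of a generalized linear model. These attacks need published numbers that are close to the true ones, which a sanitizer need not provide. Salem et al. [18] attack consecutive releases experimentally, using confidence scores.

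**Label-only attacks.** Choquette-Choo et al. [6] showed experimentally that hiding confidence scores does not prevent membership inference. Lowd and Meek [15] and Tramèr et al. [20] extract linear models from labels by line searches, which require continuous features. On categorical inputs the labels need not determine the weights. Chan and Darwiche [5] express the changes to one attribute's weights that preserve an NBC in terms of its margins. Our rigidity theorem bounds all simultaneous changes. We know of no earlier threshold for reconstruction from the decisions of an NBC.

**Techniques.** Our data model and Lemma 5 follow the smoothed analysis of Beier and Vöcking [2]. Second-moment and Fourier methods for random signed sums come from number partitioning [4, 12]. We need more than the existence of small sums, namely that the inputs attaining them constrain every direction at once. The attack uses selective sampling [7] and sampling by dynamic programming [10].

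## 3. NOTATIONS

A table $T$ has $N$ records $(x,c)$, where $x\in X=A_1\times\dots\times A_n$, $|A_i|\ge2$ and $c\in\{0,1\}$. Let $P_c$ be the size of class $c$, and let $N^i_{t,c}$ count its records with $x_i=t$. The counts of attribute $i$ form the $i$-th *view*, and all views together form the *viewset* $V$. The NBC predicts $f(x)=1$ exactly when $S(x)\ge0$, where
$$S(x)=\theta+\sum_i s_i(x_i),\qquad \theta=\ln\frac{P_1}{P_0},\qquad s_i(t)=\ln\frac{N^i_{t,1}/P_1}{N^i_{t,0}/P_0}.$$

Any function $S'=\theta'+\sum_i s'_i(x_i)$ is called *additive*, and defines a classifier in the same way. Its *weight vector* $w(S')$ has coordinates $s'_i(t)-s'_i(t')$, indexed by $(i,t,t')$. We write $w=w(S)$, and $\|\cdot\|$ is the maximum norm. For a set $G$ of attributes, $S_G=\sum_{i\in G}s_i$. Finally,
$$B=\min_c|f^{-1}(c)|.$$

A mechanism is *$\alpha$-differentially private* if replacing one record changes the probability of any set of outputs by a factor of at most $e^\alpha$.

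## 4. THE PRIVACY THRESHOLD

**DEFINITION 1 (SMOOTH VIEWSETS).** *A random viewset is $K$-smooth if:*

1. *every count $N^i_{t,c}$ is at least $N/K$, and*
2. *for each $i$, given the class sizes, the class-0 counts and all other views, each value of the vector $(N^i_{t,1})_{t\in A_i}$ has probability at most $KN^{1-|A_i|}$.*

The first condition implies $K\ge4$ and $|A_i|\le K$. The views need not be independent.

For an example, take bounded domains and class sizes proportional to $N$. Draw the population frequencies for each attribute and class independently, from bounded densities supported away from zero. Then sample the records from the resulting naive Bayes model. A uniform density on the simplex would make all count vectors equally likely, so a bounded density gives condition 2. Condition 1 fails with exponentially small probability, and we condition on it.

Throughout, $K$ is a constant, $n$ is sufficiently large, and $n\le N$. Hidden constants may depend on $K$. *With high probability* (w.h.p.) means with probability $1-O(1/n)$. The algorithms Reconstruct and NoisyViews are given in Sections 7 and 8.

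**THEOREM 1 (PREDICTIONS).** *There is a constant $C_0=C_0(K)$ such that the following hold for every $K$-smooth $V$.*

*(a) Let $\alpha\le1$ and $\alpha N\ge n^4$. NoisyViews is $\alpha$-differentially private, and w.h.p. its NBC differs from $f$ on at most $n^4B/(\alpha N)$ inputs. On this event it is lossless whenever $B<\alpha N/n^4$.*

*(b) W.h.p. $V$ has the following property. Suppose $B\ge n^{C_0}N$. Take any table $T$ with viewset $V$, any record $r$ of $T$, and any $g:X\to\{0,1\}$ that differs from $f$ on at most $B/(n^{C_0}N)$ inputs. Given $T-r$, Reconstruct returns $r$ w.h.p. over its own coins. It makes at most $n^{C_0}$ non-adaptive queries to $g$ and runs in time $Nn^{O(1)}$.*

For independent binary views with identically distributed classes, the threshold is $n=\log_2N\pm O(\log\log N)$ (Corollary 9).

Theorem 1 counts all inputs equally, however unlikely they are. The next result measures accuracy instead. Let $\mathrm{err}(g)$ be the error rate of $g$ under the fitted distribution $p(x,c)=\frac{P_c}{N}\prod_i(N^i_{x_i,c}/P_c)$, for which $f$ is optimal.

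**THEOREM 2 (ACCURACY).** *Let $V$ be $K$-smooth.*

*(a) For $\alpha$ as above, w.h.p. the NBC $g$ of NoisyViews has $\mathrm{err}(g)\le\big(1+n^8/(\alpha N)^2\big)\,\mathrm{err}(f)$.*

*(b) If $n\ge C_0\ln N$, then w.h.p. the conclusion of Theorem 1(b) holds for all $T$, all $r$, and all $g$ with $\mathrm{err}(g)\le\big(1+1/(n^{C_0}N^2)\big)\,\mathrm{err}(f)$.*

Some randomness assumption is necessary. Take an odd number of binary attributes, $P_0=P_1$, and $N^i_{1,1}=N^i_{0,0}=N/3$. Then $f$ is the majority function and $B=2^{n-1}$. Yet $|S|\ge\ln2$ everywhere, so NoisyViews is w.h.p. lossless as soon as $\alpha N\ge n^4$.

## 5. SCORES OF SMOOTH VIEWSETS

We condition on the class sizes and the class-0 counts, and regard them as fixed. Put $L=\ln K>1$, so that $|\theta|,|s_i(t)|\le L$.

A *test distribution* is a fixed product distribution $\pi$ on $X$ that gives each attribute value probability at least $1/K$. We use two: the uniform distribution, and the *class-0 distribution* $\prod_i(N^i_{x_i,0}/P_0)$. We also write $\pi$ for its marginals. Put
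$$\beta=\min_c\pi(f=c).$$
For uniform $\pi$ we have $\beta=B/|X|$.

The following counting rule is used repeatedly. Choose two values of attribute $i$, and fix its other class-1 counts, in one of at most $N^{|A_i|-2}$ ways. The two remaining counts are $a$ and $q-a$, with $q$ fixed. If an event always allows at most $M$ values of $a$, then its probability given the other views is at most $KM/N$.

Fix two values $t_i\ne t'_i$ of each attribute. Call $i$ *informative* if $|s_i(t_i)-s_i(t_i')|\ge\gamma:=1/(16K)$. The function $\ln(a/(q-a))$ has slope at least $4/N$. So, given the other views, $i$ fails to be informative with probability at most $K(\gamma/2+1/N)\le1/16$. Hence at least half of any $m$ given attributes are informative, except with probability $2^m16^{-m/2}=2^{-m}$.

The two class distributions of an informative attribute are at total variation distance $\Omega(1)$. Therefore $\max_t s_i(t)\ge\Omega(1)$ and $\min_t s_i(t)\le-\Omega(1)$.

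A single weight takes only polynomially many values. We first show that a sum of a few weights is spread out at any prescribed polynomial scale.

**LEMMA 3.** *For each constant $\ell\ge1$ there is a constant $k=k(\ell)$ with the following property. Let $J$ be a set of $k$ attributes. For $j\in J$, let $\xi_j$ be $s_j(t)$ or $s_j(t)-s_j(t')$, for some fixed $t\ne t'$ in $A_j$. Then, given the views outside $J$, every interval $I$ with $|I|\ge N^{-\ell}$ satisfies $\Pr[\sum_j\xi_j\in I]=O(|I|)$.*

PROOF. Fix all but two class-1 counts of each attribute in $J$, as in the counting rule. Up to an additive constant, $\xi_j=\psi_j(a_j)$, where $\psi_j(a)$ is $\ln a$ or $\ln a-\ln(q_j-a)$, and $a_j\in[N/K,\,q_j-N/K]$. For each odd $d$ we have $\psi_j^{(d)}=\Theta(N^{-d})$ on this interval.

We use van der Corput's estimate [19, Theorems 5.11 and 5.13]. If $d\ge3$, $D=2^{d-1}$, and $|\psi^{(d)}|=\Theta(\vartheta)$ on an interval of length $M\ge1$, then
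$$\Big|\sum_a e^{\mathrm i\psi(a)}\Big|=O\big(M\vartheta^{1/(2D-2)}+M^{1-2/D}\vartheta^{-1/(2D-2)}\big).$$
Apply this to $\omega\psi_j$, with $M\le N$. (A shorter interval has at most one term.) For $1\le|\omega|\le N^{5/2}$, the choice $d=3$ gives $O(N^{11/12}+N|\omega|^{-1/6})$. For odd $d\ge5$ and $N^{d-5/2}\le|\omega|\le N^{d-1/2}$, it gives $N^{1-\Omega(1)}$. So there is a constant $\varrho>0$ with
$$\Big|\sum_a e^{\mathrm i\omega\psi_j(a)}\Big|=O\big(N(1+|\omega|)^{-\varrho}\big)\qquad(|\omega|\le N^\ell).$$

By Esseen's inequality [17], a finite measure with Fourier transform $\phi$ gives $I$ mass $O(|I|\int_{|\omega|\le1/|I|}|\phi|)$. Taking $k\ge2/\varrho$, we find that $O(N^k|I|)$ tuples $(a_j)$ put the sum in $I$. The fixed counts can be chosen in at most $\prod_jN^{|A_j|-2}$ ways. By the chain rule, each outcome has probability at most $\prod_jKN^{1-|A_j|}$. The product of these three bounds is $O(|I|)$. □

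The next lemma is a standard exponential tilting argument. Put $Z_G=\inf_\lambda\mathbb E_\pi e^{\lambda S_G}$, and write $Z$ for $Z_G$ when $G$ contains all attributes.

**LEMMA 4.** *There is a constant $W_0\ge L$ with the following property. Let $G$ contain at least $n/5$ informative attributes. Then $Z_G$ is attained at some $\lambda_G=O(1)$, and:*

*(a) For constant $W\ge W_0$ and $|h|\le\sqrt n$,*
$$\pi(|S_G-h|\le W)=\Theta\big(e^{-\lambda_Gh}Z_G/\sqrt n\big).$$
*Given this event, each assignment to $G$ has probability $e^{-\Omega(n)}$.*

*(b) If $G$ omits $m$ attributes, then $Z_G=e^{\pm O(m)}Z$.*

*(c) $\Omega(Z/\sqrt n)\le\beta\le O(Z)$.*

PROOF. We have $\max S_G\ge\Omega(n)$ and $\min S_G\le-\Omega(n)$. Hence $\mathbb E_\pi e^{\lambda S_G}\ge K^{-n}e^{\Omega(|\lambda|n)}$. The value at $\lambda=0$ is 1, so $\lambda_G=O(1)$. Part (b) follows, since for bounded $\lambda$ each attribute contributes a bounded factor.

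Let $\nu(z)=\pi(z)e^{\lambda_GS_G(z)}/Z_G$. This is a product distribution with marginal probabilities $\Omega(1)$, so its atoms have mass $e^{-\Omega(n)}$. Under $\nu$, the sum $S_G$ has bounded terms, mean 0 and variance $\Theta(n)$. By the Berry–Esseen theorem [17], its distribution function is within $O(1/\sqrt n)$ of the Gaussian one. So $\nu(|S_G-h|\le W)=\Theta(1/\sqrt n)$ once $W_0$ is large. On this event $\pi/\nu=\Theta(e^{-\lambda_Gh}Z_G)$, which proves (a).

For (c), let $G$ contain all attributes. Part (a) with $W=W_0$ and $h=\pm(W_0+L+1)$ gives the lower bound. On one of the two decision regions $\lambda_GS\ge0$, and Markov's inequality gives the upper bound. □

In particular, taking $\pi$ uniform shows that $B=e^{\Theta(n)}$ w.h.p.

**LEMMA 5 (FEW NEAR-TIES).** *Let $\ell\ge1$ be a constant, and fix $\delta\in[N^{-\ell},\ell]$. Then w.h.p. $\pi(|S|\le\delta)\le n\delta\beta$.*

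PROOF. Let $G$ omit $k(\ell)$ attributes, and condition on its views. W.h.p. Lemma 4 applies to $G$. An input with $|S(x)|\le\delta$ must have $|S_G(x)|\le W$, for a constant $W\ge W_0$. By Lemmas 3 and 4(a), the conditional expectation of $\pi(|S|\le\delta)$ is $O(\delta Z_G/\sqrt n)$. By Lemma 4(b,c), $\beta=\Omega(Z_G/\sqrt n)$ whatever the omitted views are. Now apply Markov's inequality. □

## 6. PREDICTIONS DETERMINE THE WEIGHTS

**THEOREM 6 (RIGIDITY).** *There is a constant $C_1$ such that, for every $K$-smooth $V$ and every test distribution $\pi$, the following holds w.h.p. Suppose that*
$$\big(\pi\text{ is uniform and }B\ge n^{C_1}N\big)\quad\text{or}\quad n\ge C_1\ln N.\tag{1}$$
*Then for every additive $S'$ whose classifier $f'$ has $\pi(f'\ne f)\le\beta/(n^{C_1}N)$, there is $\lambda>0$ with*
$$\|\lambda w(S')-w\|\le\frac1{n^2N}.$$

The function $S'$ may be chosen after seeing $V$, so we must control all candidates at once. We examine two thin windows of scores, one on each side of zero. Steps 1 and 2 show that their inputs have nearly the same first and second moments, given by an explicit formula. Step 3 shows that these inputs vary in every direction except that of $S$. Step 4 concludes that only near-multiples of $S$ can separate the two windows.

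### 6.1 Setup

Put $\varepsilon=1/(n^6N)\ge N^{-7}$, $k=k(31)$, $W=W_0+2kL$ and $\tau=1/(2W+2)$. Split the attributes into sets $J,R,G$ with $|J|=k$ and $|R|=m$. Here $m$ is a multiple of $k$ with $\log_2n\le m=O(\log n)$, chosen in Step 2. W.h.p. at least $m/2$ attributes of $R$ and at least $n/4$ attributes of $G$ are informative.

Let $Y$ be the set of inputs with $x_j=t_j$ for $j\in J$ and $x_i\in\{t_i,t'_i\}$ for $i\in R$. Write such an input as $(y,z)$, where $y\in\{\pm1\}^R$ and $z$ is an assignment to $G$. On $Y$,
$$S=\xi+H,\qquad H(y,z)=v\cdot y+S_G(z),$$
where
$$v_i=\frac{s_i(t_i)-s_i(t_i')}2,\qquad \xi=\theta+\sum_{j\in J}s_j(t_j)+\sum_{i\in R}\frac{s_i(t_i)+s_i(t'_i)}2.$$

For each integer $h$ with $|h|\le(k+m+2)L$, define the following objects.

- $U=\{z:|S_G(z)-h|\le W\}$. The sets $U^\pm$ are defined likewise, with $W\pm2kL$.
- $\mu$ is the distribution on $Y$ in which $y$ is uniform and, independently, $z$ follows $\pi$ conditioned on $U$.
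- $\mathcal A_h$ is the event that $G$ has at least $n/4$ informative attributes and $\mu(z)\le\varepsilon(Kn)^{-k}$ for all $z$.

These objects depend only on the views in $G$.

### 6.2 Step 1: Scores rarely collide

For independent $z,z'$ drawn from $\mu$, let $\Gamma=\varepsilon^{-1}\Pr[\,|S_G(z)-S_G(z')|\le\varepsilon\,]$. We claim that
$$\mathbb E_V[\Gamma\,\mathbf 1_{\mathcal A_h}]=O(1).\tag{2}$$

Each $z$ has at most $(Kn)^k$ assignments that differ from it in fewer than $k$ attributes. On $\mathcal A_h$, such pairs contribute at most 1 to $\Gamma$.

Now fix $z,z'$ and a set $J'\subseteq G$ of $k$ attributes on which they differ. Define
$$F=\frac{\pi(z)\pi(z')\mathbf 1\{z,z'\in U\}}{\pi(U)^2},\qquad F^+=\frac{\pi(z)\pi(z')\mathbf 1\{z,z'\in U^+\}}{\pi(U^-)^2}.$$
We set $F=0$ if $G$ has fewer than $n/4$ informative attributes, and $F^+=0$ if it has fewer than $n/5$.

Changing the views in $J'$ moves $S_G$ by at most $2kL$, and the number of informative attributes by at most $k$. So $F$ at any viewset is at most $F^+$ at any viewset that agrees with it outside $J'$. Thus $F\le\mathbb E[F^+\mid\text{views outside }J']$. By Lemma 3,
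$$\mathbb E\big[F\cdot\mathbf 1\{|S_G(z)-S_G(z')|\le\varepsilon\}\big]\le O(\varepsilon)\,\mathbb E F^+.$$
The sum of $F^+$ over all pairs is either 0 or $(\pi(U^+)/\pi(U^-))^2$, which is $O(1)$ by Lemma 4(a). This proves (2).

### 6.3 Step 2: Moments in thin windows

**High frequencies are damped.** Let $\tau\le|\omega|\le N^{30}$. Take a block of $k$ attributes of $R$, and condition on all other views. The sum $\Sigma$ of the $v_i$ in the block lies in $[-kL,kL]$. For a small constant $\delta_0$, the condition $|\sin\omega\Sigma|\le\delta_0$ confines $\Sigma$ to $O(|\omega|)$ intervals of length $O(\delta_0/|\omega|)$. By Lemma 3, this has probability $O(\delta_0)\le1/2$. Otherwise some $|\sin\omega v_i|$ exceeds $\delta_0/k$.

Hence the product of $\cos^2\omega v_i$ over the block has conditional mean at most $1-\delta_0^2/(2k^2)$. Split $R$ into $m/k$ blocks. We choose $m=O(\log n)$ so large that, whenever $R'$ omits at most two attributes of $R$,
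$$\mathbb E\Big[\prod_{i\in R'}\cos^2\omega v_i\ \Big|\ \text{views in }G\Big]\le n^{-16}.\tag{3}$$

**Comparison in mean square.** A *monomial* $\chi$ is a product of at most two indicators $\mathbf 1\{x_i=t\}$ with $i\in R\cup G$. There are $O(n^2)$ monomials. Put $\phi(\omega)=\mathbb E_\mu[\chi e^{\mathrm i\omega H}]$, and
$$D_\chi(s)=\frac1\varepsilon\mathbb E_\mu\big[\chi\,\mathbf 1\{|H-s|\le\varepsilon/2\}\big],\qquad \Lambda_\chi(s)=\frac1{2\pi}\int_{-\tau}^{\tau}\phi(\omega)e^{-\mathrm i\omega s}\,d\omega.$$
Their Fourier transforms are $\mathrm{sinc}(\varepsilon\omega/2)\phi(\omega)$ and $\mathbf 1\{|\omega|\le\tau\}\phi(\omega)$, where $\mathrm{sinc}\,x=(\sin x)/x$. We bound $\int(D_\chi-\Lambda_\chi)^2$ by Plancherel's theorem.

The range $|\omega|\le\tau$ contributes $O(\varepsilon^4)$. The range $|\omega|>N^{30}$ contributes $O(\varepsilon^{-2}N^{-30})=O(n^{-16})$.

In the remaining range, factor $\phi=\phi_R\phi_G$ into its parts in $y$ and $z$. By (3), $|\phi_R|^2$ has mean at most $n^{-16}$ given the views in $G$. A second application of Plancherel's theorem gives $\int\mathrm{sinc}^2(\varepsilon\omega/2)|\phi_G|^2\,d\omega=O(\Gamma)$. Together with (2), this yields
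$$\mathbb E_V\Big[\mathbf 1_{\mathcal A_h}\int(D_\chi-\Lambda_\chi)^2\,ds\Big]=O(n^{-16}).\tag{4}$$

**Comparison at the decision boundary.** Draw $\sigma$ uniformly from $[\varepsilon,2\varepsilon]$, and put $s_\pm=-\xi\pm\sigma$. The views outside $J$ determine $D_\chi$, $\Lambda_\chi$ and $\mathcal A_h$. Given these views, $s_\pm$ has density $O(1)$, by Lemma 3. By (4) and Markov's inequality,
$$\Pr\big[\mathcal A_h\text{ and }|D_\chi(s_\pm)-\Lambda_\chi(s_\pm)|>n^{-6}\big]=O(n^{-4}).$$
Take a union bound over $\chi$, $h$ and the sign. W.h.p. $V$ admits a value of $\sigma$ for which none of these events occurs. Fix such $V$ and $\sigma$. The rest of the argument for this partition is deterministic.

Let $h$ be the integer nearest to $-\xi$. Since $|h|$ and $m$ are $O(\log n)$, Lemma 4 gives $\pi(U)\ge\beta/n^{O(1)}$. Also $\pi(x)\ge K^{-k-m}\pi(z)$ for $x=(y,z)\in Y$. Therefore
$$\mu(x)\le\mu(z)\le n^{O(1)}\pi(x)/\beta,\tag{5}$$
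with an exponent that does not depend on $C_1$.

For uniform $\pi$, (5) says that $\mu(z)\le n^{O(1)}/B$. For any $\pi$, Lemma 4(a) gives $\mu(z)\le e^{-\Omega(n)}$. So either alternative in (1) implies $\mathcal A_h$, if $C_1$ is large.

Define three linear functionals on real functions on $Y$:
$$D^\pm(\chi)=\frac1\varepsilon\mathbb E_\mu\big[\chi\,\mathbf 1\{|S\mp\sigma|\le\varepsilon/2\}\big],\qquad\Lambda(\chi)=\frac1{2\pi}\int_{-\tau}^\tau\mathbb E_\mu[\chi e^{\mathrm i\omega S}]\,d\omega.$$
For a monomial, $D^\pm(\chi)=D_\chi(s_\pm)$, and $\Lambda(\chi)=\Lambda_\chi(-\xi)$ is within $\varepsilon$ of $\Lambda_\chi(s_\pm)$. Hence
$$|D^\pm(\chi)-\Lambda(\chi)|\le2n^{-6}\quad\text{for every monomial }\chi.\tag{6}$$

### 6.4 Step 3: Variation in all other directions

Let $u(y,z)=u_0(z)+a\cdot y$ be additive, with $a\cdot v=0$. Put $M=\max_Y|u|$ and $u_*^2=\mathbb E_\mu u_0^2$, and let $|a|$ be the Euclidean norm. We claim that
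$$\Lambda(u^2)\ \ge\ \Omega(m^{-1/2})(u_*^2+|a|^2)\ \ge\ \Omega(n^{-3})M^2.\tag{7}$$

Fix $z\in U$, and put $b=\xi+S_G(z)$, so that $|b|\le W+1$. For $|\omega|\le\tau$, both $|\omega b|$ and $|\omega v_i|$ are at most $1/2$. Let $\Phi=\prod_i\cos\omega v_i$ and $\Psi=\sum_ia_i\tan\omega v_i$. Since the $y_i$ are independent,
$$\mathbb E_y[u^2e^{\mathrm i\omega S}]=e^{\mathrm i\omega b}\,\Phi\cdot\Big[(u_0+\mathrm i\Psi)^2+\sum_ia_i^2\sec^2\omega v_i\Big].$$
The real part is at least
$$\Phi\cdot\Big[\tfrac34(u_0^2+|a|^2)-\Psi^2-|u_0\Psi|\Big]\ \ge\ \Phi\cdot\Big[\tfrac12(u_0^2+|a|^2)-2\Psi^2\Big].$$

For $|x|\le1/2$ we have $|\tan x-x|\le|x|^3$. Since $a\cdot v=0$, Cauchy–Schwarz gives $\Psi^2=O(m\omega^6|a|^2)$. Half of $R$ is informative, so $\Phi=e^{-\Theta(m\omega^2)}$. Thus
$$\int_{-\tau}^\tau\Phi\,d\omega=\Omega(m^{-1/2}),\qquad\int_{-\tau}^\tau\Phi\Psi^2\,d\omega=O(m^{-5/2}|a|^2).$$
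Averaging over $z$ proves the first inequality in (7).

For the second, take $z\in U^-$, and let $z^{i\to t}$ be $z$ with attribute $i$ reset to $t$. Then $z^{i\to t}\in U$, and
$$\sum_{z\in U^-}\pi(z)\,u_0(z^{i\to t})^2\le K\pi(U)u_*^2=O(\pi(U^-)u_*^2).$$
Each weight of $u_0$ equals $u_0(z^{i\to t})-u_0(z^{i\to t'})$ for every $z$, so each weight is $O(u_*)$. Some $z$ has $|u_0(z)|\le u_*$. Hence $M\le O(nu_*)+\sqrt m\,|a|$, which proves (7).

### 6.5 Step 4: Separating the two windows

Let $S'$ be as in the theorem, and let $\mathcal E$ be the set where $f'\ne f$. By (5), for large $C_1$ we have $\mu(\mathcal E)\le\varepsilon n^{-5}$. Thus $D^\pm(\mathbf 1_{\mathcal E})\le n^{-5}$.

Choose $\kappa$ so that $u=S'-\kappa S$, restricted to $Y$, has $a\cdot v=0$. The function $u$ is a combination of $O(n)$ monomials with coefficients at most $2M$ in absolute value. Its square is a combination of $O(n^2)$ monomials with coefficients $O(M^2)$. By (6) and (7),
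$$D^+(u)\le D^-(u)+O(n^{-5})M,\qquad D^+(u^2)\ge\Omega(n^{-3})M^2.\tag{8}$$
Also $D^\pm(1)\le1$, since $\Lambda(1)\le\tau\le1/4$.

In the upper window $0<S<3\varepsilon$. There $S'\ge0$ outside $\mathcal E$, so $u\ge-3\varepsilon|\kappa|$. Likewise, $u\le3\varepsilon|\kappa|$ in the lower window outside $\mathcal E$. Therefore
$$D^+(|u|)\le D^+(u)+6\varepsilon|\kappa|+2n^{-5}M,\qquad D^-(u)\le3\varepsilon|\kappa|+n^{-5}M.$$
Combining these with (8) and $D^+(u^2)\le M\,D^+(|u|)$ gives
$$M=O(n^3\varepsilon|\kappa|).\tag{9}$$

We check that $\kappa>0$. If $\kappa=0$, then $S'=0$ on $Y$, so the lower window lies in $\mathcal E$. But $D^-(1)=\Omega(m^{-1/2})$, by (6) and by (7) applied to the constant 1. This is a contradiction. If $\kappa<0$, then by (9) every input of $Y$ with $|S|\ge\gamma/2$ lies in $\mathcal E$. Flipping an informative attribute of $R$ shows that these inputs have $\mu$-measure at least $1/2$, again a contradiction.

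By (9), the vectors $w(S')/\kappa$ and $w$ agree within $O(n^3\varepsilon)$ on the attributes of $G$. Repeat the whole argument with a second partition $\tilde J,\tilde R,\tilde G$ such that $\tilde J\cup\tilde R\subseteq G$, and obtain $\tilde\kappa$. The set $G\cap\tilde G$ contains an informative attribute, so $\tilde\kappa/\kappa=1+O(n^3\varepsilon)$. Every attribute lies in $G\cup\tilde G$. Hence
$$\|w(S')/\kappa-w\|=O(n^3\varepsilon)\le1/(n^2N).$$
This proves Theorem 6. □

## 7. FROM WEIGHTS TO RECORDS

Rigidity leaves the scale of the weights free, and this is the freedom exploited in [16]. We show that a change of scale cannot imitate a change of record.

**LEMMA 7.** *There is a constant $\eta>0$ such that w.h.p. the following holds. Let $T$ have viewset $V$, and let $w'$ be the weight vector after one record is replaced by a different one. Then $\|w'-\lambda w\|\ge\eta/N$ for every real $\lambda$.*

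PROOF. Put $\Delta=N(w'-w)$ and $\zeta=N(\lambda-1)$. Suppose $\|\Delta-\zeta w\|<\eta<1/2$. We have $\|\Delta\|=O(1)$, and w.h.p. $\|w\|\ge\gamma$. So $\zeta=O(1)$.

First suppose that the two records have the same class and $|\zeta|<1/(4L)$. They differ in some attribute. The coordinate of $\Delta$ for the old and new values of that attribute has absolute value at least 1. But $\|\zeta w\|\le1/2$, a contradiction.

In the remaining case, consider a coordinate $(i,t,t')$. Write $N^i_{t,1}=pN$ and $N^i_{t',1}=(q-p)N$, and let $d,d'\in\{-1,0,1\}$ be the changes in these counts. The coordinate of $\Delta-\zeta w$ is $F(p)+O(1/N)$, where
$$F(p)=\frac dp-\frac{d'}{q-p}-\zeta\ln\frac p{q-p}+F_0.$$
Here $F_0$ depends only on $\zeta$, the class-0 counts and their changes.

Round $\zeta$ away from zero to a multiple of $\eta$. Either the classes differ or $|\zeta|\ge1/(4L)$. So *every* attribute has a coordinate with
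$$|F(p)|=O(\eta)\quad\text{and}\quad\max(|d|,|\zeta|)\ge1/(4L).\tag{10}$$

We show that this is unlikely. Fix the rounded $\zeta$, the coordinate, the changes and $q$. We have $|F'(p)|\ge|Q(p)|$, where
$$Q(p)=d(q-p)^2+d'p^2+\zeta qp(q-p).$$
One of $|Q(0)|$, $|Q(q)|$, $|Q(q/2)|$ is $\Omega(1)$. As $Q$ is quadratic, the part of $[0,q]$ where $|Q|\le\eta^{2/3}$ consists of $O(1)$ intervals of total length $O(\eta^{1/3})$. On each of the other $O(1)$ intervals, $F$ is monotone with $|F'|\ge\eta^{2/3}$. So (10) allows $O(\eta^{1/3}N+1)$ values of the count $pN$.

Each attribute has $O(1)$ coordinates and patterns of changes. By the counting rule, for small $\eta$ it satisfies (10) with probability at most $1/2$, given the other views. All attributes do so with probability at most $2^{-n}$. A union bound over the $O(1/\eta)$ values of $\zeta$ finishes the proof. □

The attack is shown in Figure 1. The constant $C_2$ is chosen so that $\mathcal H$ contains the score of $T-r+r'$ for every record $r'$. This is possible because one record moves each term by $O(1/N)$.

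> **Algorithm Reconstruct**$(T-r,\ g,\ \pi)$
>
> **Input:** the known records; query access to $g$; the choice of test distribution (uniform or class-0).
>
> **Description:**
>
> 1. Round the $n+1$ terms of the score of $T-r$ to multiples of $1/N$, obtaining $\hat S$. Let $\mathcal H$ be the set of additive functions whose terms are all within $C_2/N$ of those of $\hat S$.
> 2. Draw $n^{C_1+5}$ inputs from $\pi$ conditioned on $\mathcal Q=\{x:|\hat S(x)|\le(n+1)C_2/N\}$. Query $g$ on them.
> 3. Find $S'\in\mathcal H$ consistent with the answers, by linear programming. Put $\bar w=w(S')/\|w(S')\|$.
> 4. Try each class $c$ and each multiple $\lambda'$ of $1/(n^2N)$ in $[0,3L]$. For every $i$, look for a value $x_i$ such that adding $(x_i,c)$ to the $i$-th view of $T-r$ brings its weights within $2/(n^2N)$ of those in $\lambda'\bar w$.
>
> **Return** the first $(x,c)$ for which all $n$ searches succeed.

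**Figure 1: Recovering a record from predicted labels.**

**LEMMA 8.** *Let $\pi$ be the uniform or the class-0 distribution. W.h.p. the following holds. If (1) is satisfied, then for every $T$ with viewset $V$, every $r\in T$, and every $g$ with*
$$\pi(g\ne f)\le\beta/(n^{2C_1+6}N),$$
*Reconstruct returns $r$ w.h.p., in time $Nn^{O(1)}$.*

PROOF. Bob computes the class-0 distribution from $T-r$. This changes each probability by a factor $(1+O(1/N))^n=\Theta(1)$, which affects only constants below.

*The query region.* All members of $\mathcal H$ classify alike outside $\mathcal Q$. On $\mathcal Q$ we have $|S|\le2(n+1)C_2/N$. So Lemma 5 gives $\pi(\mathcal Q)=O(n^2\beta/N)$.

For a lower bound, take any $r'\ne r$. Suppose the NBC of $T-r+r'$, with weights $w'$, differed from $f$ on mass at most $\beta/(n^{C_1}N)$. Theorem 6 would give $\|\lambda w'-w\|\le1/(n^2N)$. Here $\lambda=\Omega(1)$, since $\|w\|\ge\gamma$ and $\|w'\|=O(1)$. This contradicts Lemma 7. All disagreements lie in $\mathcal Q$, so $\pi(\mathcal Q)\ge\beta/(n^{C_1}N)$.

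*Steps 2 and 3.* By the lower bound, a query meets an input with $g\ne f$ with probability $O(n^{-C_1-6})$. So w.h.p. all answers agree with $f$, and $S$ itself is feasible in Step 3.

Additive classifiers have VC dimension $O(n)$. By [3], with probability $1-1/n$, every such classifier consistent with $M\ge n$ independent examples has error $O(n\log M/M)$. Hence the classifier $f'$ of $S'$ satisfies
$$\pi(f'\ne f)=O(n^{-C_1-4}\log n)\cdot\pi(\mathcal Q)\le\beta/(n^{C_1}N).$$
Theorem 6 gives $\|\lambda\bar w-w\|\le1/(n^2N)$, where $\gamma/2\le\lambda<2L+1$.

*Step 4.* The true record passes the test at the grid point nearest to $\lambda$. Suppose a record $r'$ passes at $\lambda'$. Then the weights $w'$ of $T-r+r'$ satisfy $\|w'-(\lambda'/\lambda)w\|=O(1/(n^2N))$. By Lemma 7, $r'=r$.

*Running time.* The partial sums of $\hat S$ take $O(nN)$ values. Dynamic programming computes their distributions under $\pi$, and tracing back through the table samples from $\mathcal Q$. Step 4 tries $O(n^2N)$ scales, and needs logarithms only to accuracy $1/(n^3N)$. Finally, (1) implies $\log N=O(n)$, so all numbers have $n^{O(1)}$ bits. □

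## 8. THE COST OF PRIVACY

> **Algorithm NoisyViews**$(V,\alpha)$
>
> **Input:** a viewset and a privacy level.
>
> **Description:**
>
> 1. Add independent Laplace noise of scale $3n/\alpha$ to $P_1$ and to every $N^i_{t,c}$, and round to integers.
> 2. Set $P_0=N-P_1$. For each $i$ and $c$, reset one count so that $\sum_tN^i_{t,c}=P_c$.
>
> **Return** the result if all counts are positive, and a fixed viewset otherwise.

**Figure 2: The Laplace mechanism for viewsets.**

We take $C_0=4C_1+15$.

PROOF OF THEOREM 1. Replacing a record changes the vector of counts by at most $2n+1$ in $\ell_1$ norm. So NoisyViews is $\alpha$-differentially private [9]. W.h.p. every count moves by $O(n\log n/\alpha)=o(N)$. Then every score moves by $O(n^2\log n/(\alpha N))$, which is less than $\delta:=n^3/(\alpha N)$.

Only inputs with $|S|\le\delta$ can change their prediction. By Lemma 5 with uniform $\pi$, there are at most $n\delta B$ of them. This proves (a). Part (b) is Lemma 8 with uniform $\pi$. □

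PROOF OF THEOREM 2. Let $\pi$ be the class-0 distribution. Then
$$\mathrm{err}(f)=\frac{P_0}N\,\mathbb E_\pi\min(1,e^S),\qquad \mathrm{err}(g)-\mathrm{err}(f)=\frac{P_0}N\,\mathbb E_\pi\big[|e^S-1|\,\mathbf 1\{g\ne f\}\big].$$
The convex function $\mathbb E_\pi e^{\lambda(S-\theta)}$ equals 1 at $\lambda=0$ and at $\lambda=1$. So its minimum $Z$ is attained at some $\lambda\in[0,1]$, for which $\min(1,e^S)\le e^{\lambda S}$. With Lemma 4(c),
$$\beta/K\le\mathrm{err}(f)\le KZ=O(\sqrt n\,\beta).$$

For (a), take $\delta$ as in the previous proof. By Lemma 5 the excess error is at most $2\delta\cdot n\delta\beta\le n^8\,\mathrm{err}(f)/(\alpha N)^2$.

For (b), take $\delta=1/(n^{2C_1+8}N)$. Where $|S|>\delta$ we have $|e^S-1|\ge\delta/2$. So Lemma 5 gives
$$\pi(g\ne f)\le n\delta\beta+O\Big(\frac{\sqrt n\,\beta}{\delta\,n^{C_0}N^2}\Big)\le\frac{\beta}{n^{2C_1+6}N},$$
and Lemma 8 applies. □

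**COROLLARY 9.** *Let $V$ be $K$-smooth with $P_0=P_1$. Suppose its $2n$ count vectors are independent, and the two vectors of each attribute have the same distribution. Then w.h.p. $B\ge|X|/n^{O(1)}$. So for binary attributes and fixed $\alpha$, the two regimes of Theorem 1 are separated only by a window $n=\log_2N\pm O(\log\log N)$.*

PROOF. Let $\pi$ be uniform. The variables $\mathbb E_\pi s_i$ are independent, bounded and symmetric. By Hoeffding's inequality, their sum is w.h.p. $O(\sqrt{n\log n})$. This sum is the derivative of $\ln\mathbb E_\pi e^{\lambda(S-\theta)}$ at $\lambda=0$. For bounded $\lambda$ the second derivative is $\Omega(n)$, as in Lemma 4. Hence $\ln Z\ge-O(\log n)$, and Lemma 4(c) applies. □

## 9. ATTACKERS WHO KNOW NO OTHER RECORDS

Here the publisher releases an equivalent NBC with positive counts, as the algorithm SafetyTransform of [16] does. Theorem 6 then applies directly to the published weights.

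**COROLLARY 10 (INVERTING THE SANITIZER).** *W.h.p. a $K$-smooth $V$ has the following property if $B\ge n^{C_1}N$. Suppose Bob knows the histograms $N^i_{t,0}+N^i_{t,1}$ of all attributes. Suppose he also knows one original view that has a weight of absolute value at least $1/n$. Then he recovers all of $V$ from any equivalent NBC, in polynomial time.*

PROOF. Bob rescales the published weights to match the known weight. By Theorem 6, this gives $w$ to within $O(1/(nN))$. The known view also gives him the class sizes.

Take two different views with positive counts, the same histogram and the same class sizes. Passing from one to the other, some class-1 count rises and another falls. Since $\ln(a/(q-a))$ has slope at least $4/N$, some weight changes by at least $8/N$. So Bob identifies each view by trying its at most $N^K$ candidates. □

Incremental publication was proposed as future work in [16]. It gives Bob a further attack.

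**COROLLARY 11 (TWO RELEASES).** *Let the viewsets of $T$ and $T+r$ both be $K$-smooth. W.h.p. the following holds if both have $B\ge n^{C_1}(N+1)$. Suppose Bob knows two attribute values $x_i,x_j$ of $r$ that favor opposite classes in $T$, in the sense that*
$$\max_t w_{i,x_i,t}\ge3K/N\quad\text{and}\quad\min_t w_{j,x_j,t}\le-3K/N.$$
*Then he learns the class of $r$ from any two NBCs equivalent to those of $T$ and $T+r$.*

PROOF. Bob selects the two coordinates that attain this maximum and this minimum in the first release. By Theorem 6, their true values are at least $2K/N$ and at most $-2K/N$.

Inserting $r$ moves each of them by an amount between $1/(2N)$ and $K/N$. Both move up if the class is 1, and both move down if it is 0. These moves exceed the errors allowed by Theorem 6, and they preserve the signs. So the absolute ratio of the first published weight to the second increases exactly when the class is 1. This ratio does not depend on the scale of either release. □

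## 10. CONCLUSION AND FUTURE WORK

For smooth two-class data, the possibility of lossless private publication is decided by comparing two numbers: the size of the smaller decision region and the number of records. When the first is smaller by a polynomial factor in $n$, the Laplace mechanism is already lossless. When it is larger by such a factor, the predictions alone disclose any record to an attacker who knows the others. No change of representation then helps, and neither does a black box. The second regime begins at $O(\log N)$ attributes.

Our bounds are asymptotic, and we have not optimized the exponent $C_0$. It remains open to find the exact polynomial factors, and to handle rare attribute values, more than two classes, and Bayesian networks with dependent attributes.
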